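# How Often Can Recursive Training Beat the Real Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, He and Cheng (2025) introduced the probability $P(T)$ that the $T$-th model in a fully synthetic training loop is closer to the truth than the model fitted to real data. For asymptotically normal estimators they showed that $P(T)<1/2$. We ask how large $P(T)$ can be without normality. Over all regular estimators of a $p$-dimensional parameter, with synthetic samples $c\ge1$ times the size of the real one, the supremum for $T=2$ is exactly $1-1/\min\{p+1,\lceil2\sqrt c\,\rceil\}$. With equal sample sizes, the second generation therefore cannot win more often than not, but we show that the third can. We then determine the supremum exactly for every sufficiently large $T$, simultaneously in all dimensions. It does not depend on $c$, equals $(1-1/T)^{T-1}$ when $p=1$, and tends to $1/e$. If the sample size instead grows like $t^\alpha$ with $0<\alpha\le1$, the supremum tends to zero. These results are sharp inequalities for random walks with an arbitrary step distribution, and they need no moment conditions.

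## 1 Introduction

A generative model that is repeatedly refitted to its own output tends to drift away from the real distribution, a phenomenon called model collapse (Shumailov et al., 2024). Most theory measures this drift by the size of the estimation error. This includes work on accumulating data (Gerstgrasser et al., 2024; Barzilai and Shamir, 2025) and on loops that receive fresh real data (Bakshi and Chakraborty, 2026; Turgeman and Tirer, 2026).

Xu, He and Cheng (2025) proposed a different quantity. A training loop is usually run once, so they study the probability $P(T)$ that generation $T$ is closer to the true parameter than generation 1. This is a comparison in the sense of Pitman (1937). They treat the estimates as a random walk and compute $P(T)$ when the steps are Gaussian, exactly or asymptotically. Their formula is always below $1/2$, increases with the synthetic sample sizes, and tends to zero under a constant schedule.

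The formula uses normality in an essential way. It does not tell us which of these features are limits of recursive training itself. We therefore ask:

$$\textit{Over all regular estimators, how likely can recursive training be to produce a better model?}$$

We answer this question for one synthetic generation and for all sufficiently long loops.

- For one synthetic generation we find the exact optimum. It is $1/2$ with equal sample sizes. In dimension $p\ge2$, any proportional expansion of the synthetic sample raises it to at least $2/3$.
- For a constant schedule we find the exact optimum for all $T$ beyond a threshold that does not depend on the dimension. Its limit is $1/e$. The optimal construction also gives $P(3)>1/2$ with no expansion at all.
- For the schedule $t^\alpha$ with $0<\alpha\le1$, the optimum tends to zero. Generating more synthetic data can thus lower the best possible chance of improvement.

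The closest mathematical work concerns distribution-free inequalities for i.i.d. variables. Katona (1977) used extremal graph theory to compare $\|X+Y\|$ and $\|X\|$ with a fixed threshold; see also Alon and Yuster (1995) and Li and Madiman (2019). Bellec and Fritz (2024) maximize the probability of a linear inequality between real i.i.d. variables, and show that this is difficult even with four variables. We borrow two devices from their paper: reduction to finite support, and tie-breaking across widely separated scales. Fox, Kwan and Sauermann (2021, Theorem 1.8) bound the nonzero point probabilities of sparse Bernoulli sums by $1/e+o(1)$.

Our constant $1/e$ has the same Poisson origin. Here, however, the step law is arbitrary, the target is a ball of random radius, and we obtain exact values at finite $T$. To our knowledge, this extremal problem has not been considered before.

Section 2 gives the setup, and Section 3 reduces the question to one about random walks. Section 4 treats one synthetic generation, and Section 5 treats many. Proofs are in the Appendix.

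**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^p$, and $x_+=\max\{x,0\}$. The number of synthetic steps is $N=T-1$.

## 2 Preliminaries

### 2.1 Recursive Training Setup

Let $\{\mathbb P_\theta:\theta\in\Theta\}$ be a parametric family with $\Theta\subset\mathbb R^p$ open, and let $\mathcal M$ be an estimation procedure. Fix a real sample size $n$ and a schedule $c_t\ge1$, with $c_0=1$. Starting from $\widehat\theta_0=\theta^\star$, draw a dataset $\mathcal D_t$ of size $n_t=\lceil c_tn\rceil$ from $\mathbb P_{\widehat\theta_t}$ and set $\widehat\theta_{t+1}=\mathcal M(\mathcal D_t)$. Only $\mathcal D_0$ is real. The object of study is
$$P(T)=\mathbb P\big(\|\widehat\theta_T-\theta^\star\|<\|\widehat\theta_1-\theta^\star\|\big).$$
A *constant schedule* has $c_t=c$ for all $t\ge1$.

### 2.2 Regular Estimators

We replace asymptotic normality by the classical notion of regularity.

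**Assumption 1.** There is a law $\mu$ with a Lebesgue density on $\mathbb R^p$ with the following property. Whenever $\sqrt m(\theta_m-\theta^\star)$ is bounded and $\mathcal D$ consists of $m$ independent draws from $\mathbb P_{\theta_m}$, the law of $\sqrt m(\mathcal M(\mathcal D)-\theta_m)$ converges weakly to $\mu$.

The law $\mu$ may be skewed, biased or heavy-tailed. In smooth models with nonsingular Fisher information, it automatically has a density by the convolution theorem of Hájek (1970). Some restriction of this kind is needed, since an unrestricted procedure could be designed to move toward one particular $\theta^\star$.

## 3 Recursive Training: An Extremal Problem for Random Walks

Let $X_0,\dots,X_N$ be i.i.d. with an arbitrary law $\mu$ on $\mathbb R^p$, and put $a_t=c_t^{-1/2}$. Define
$$Q_T(\mu)=\mathbb P\Big(\Big\|X_0+\sum_{t=1}^Na_tX_t\Big\|<\|X_0\|\Big),\qquad \Pi_p(T)=\sup_\mu Q_T(\mu).$$

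**Theorem 1.** *Fix $p$, $T\ge2$ and the schedule.*

1. *Under Assumption 1, $\lim_{n\to\infty}P(T)=Q_T(\mu)\le\Pi_p(T)$.*
2. *In any location family on $\mathbb R^p$, if $\mathcal M$ is translation equivariant and $c_t\equiv1$, then $P(T)\le\Pi_p(T)$ for every $n$.*
3. *For every $\varepsilon>0$, the family $N(\theta,I_p)$ has an unbiased, translation equivariant estimator that satisfies Assumption 1 and has $\lim_{n\to\infty}P(T)>\Pi_p(T)-\varepsilon$. Its error on $m$ samples is sub-Gaussian at scale $m^{-1/2}$.*

Thus $\Pi_p(T)$ is the exact ceiling over regular estimators. By part 3, it remains the ceiling for Gaussian data under the tail and unbiasedness conditions of Xu, He and Cheng (2025, Assumptions 1 and 2). The estimators that approach it are tuned to $T$ and have large variance, so our results describe what is possible and do not recommend a procedure.

Two questions remain.

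- **Q1.** When can one round of synthetic training improve the model more often than not?
- **Q2.** How much probability of improvement can survive many rounds?

## 4 Synthetic Data Expansion Breaks the One-Half Barrier

The next theorem answers Q1.

**Theorem 2.** *For every $p\ge1$ and $c_1=c\ge1$,*
$$\Pi_p(2)=1-\frac1{\min\{p+1,\lceil2\sqrt c\,\rceil\}}.$$

For $c=1$, this says that any two i.i.d. Euclidean vectors satisfy
$$\mathbb P(\|X+Y\|<\|X\|)\le\tfrac12 .$$
The bound $1/2$ also holds for every $c$ when the parameter is scalar. It fails in all other cases, as the following example shows.

**Example 1.** Let $\mu$ be uniform on three unit vectors in the plane at mutual angles of $120^\circ$. Then $Q_2(\mu)=2/3$ for every $c>1$.

In this example a short synthetic step helps unless it repeats the direction of the initial error. Theorem 2 shows that regular simplices are always optimal. The dimension and the expansion factor each limit the number of vertices that can be used.

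## 5 Can an Advantage Survive Many Generations?

### 5.1 Constant Schedules

For $T\ge3$, set $\omega=\frac12(1-\frac1p)$ and
$$F_{p,T}(q)=Tq(1-q)^{T-1}+\omega\,(T-1)\,q^2(1-q)^{T-2},\qquad 0\le q\le1.$$
Our main result is the following.

**Theorem 3.** *Consider a constant schedule $c\ge1$. For all $p\ge1$ and $T\ge3$,*
$$\Pi_p(T)\ge\max_{0\le q\le1}F_{p,T}(q).$$
*There is a $T_0(c)$ such that equality holds for all $T\ge T_0(c)$ and all $p\ge1$. In particular, uniformly in $p$,*
$$\Pi_p(T)=\frac1e\Big(1+\frac{2-1/p}{2T}+O(T^{-2})\Big).$$

For comparison, isotropic Gaussian steps give $P(T)=O(T^{-p/2})$. That probability falls with the dimension and rises with $c$. The optimum rises with the dimension and is eventually independent of $c$.

The optimal walk usually takes one fixed step. With probability $q\approx1/T$, it jumps far enough in the opposite direction to undo the drift of the whole run. The first term of $F_{p,T}$ is the probability of exactly one jump. The second comes from runs with two jumps, one of them at the real-data step. Small transverse perturbations make some of these runs successful, and Turán's theorem determines how many.

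**Example 2.** With equal sample sizes and $p\ge4$, we have $\Pi_p(3)\ge1035/2048>1/2=\Pi_p(2)$. The third generation can beat the real-data estimate more often than not, although the second cannot.

**Example 3.** Consider a scalar location family whose noise equals $nT-1$ with probability $1/(nT)$ and $-1$ otherwise. With equal sample sizes, the ordinary sample mean is unbiased and has $P(T)>1/e$ for every $n\ge1$ and $T\ge2$.

In one dimension, Theorem 3 takes a simple form.

**Corollary 1.** *There is an absolute constant $T_0$ such that, for $T\ge T_0$, all real i.i.d. random variables $X_1,\dots,X_T$ satisfy*
$$\mathbb P\big(|X_1+\dots+X_T|<|X_1|\big)\le\Big(1-\frac1T\Big)^{T-1}.$$
*The bound is attained. With equal sample sizes, it also bounds $P(T)$ for every equivariant estimator of a scalar location and every $n$.*

**Remark 1.** Our proof gives no numerical value for $T_0(c)$. We do not know whether equality in Theorem 3 holds for every $T\ge3$ when $c=1$.

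### 5.2 Growing Schedules

We finally let the sample sizes grow, either with the planned horizon or from one generation to the next.

**Theorem 4.** *As $T\to\infty$, the following limits hold uniformly in $p$.*

1. *For a constant schedule $c=c(T)\ge1$, we have $\Pi_p(T)\to1/e$ if $c/T\to0$, and $\Pi_p(T)\to1$ if $c/T\to\infty$.*
2. *For $c_t=t^\alpha$ with $0<\alpha\le1$, we have $\Pi_p(T)\to0$.*

For $\alpha>1$, Gaussian steps already keep $P(T)$ bounded away from zero in each fixed dimension (Xu, He and Cheng, 2025, Corollary 2). Among the schedules $t^\alpha$ with $\alpha\ge0$, the ceiling therefore vanishes exactly when $0<\alpha\le1$.

The case $\alpha=0$ is special because a correcting jump has the same effect at every generation. Under slow growth its effect depends on when it occurs, and it is unlikely to occur at the right time.

# Appendix

We call the event defining $Q_T(\mu)$ a *success* and often write $Q$ for its probability. Rescaling $\mu$ does not change $Q$.

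For a constant schedule, put $a=c^{-1/2}$ and $Y=X_1+\dots+X_N$. We say that $y$ *improves* $x$ if
$$2\langle x,y\rangle+a\|y\|^2<0. \tag{1}$$
Success means that $Y$ improves $X_0$. Condition (1) implies $\langle x,y\rangle<0$ and $\|y\|<2\sqrt c\,\|x\|$.

We also use the standard fact that $\mathbb R^p$ contains at most $p+1$ vectors with pairwise negative inner products.

## A.1 Proof of Examples

**Proof of Example 1.** The left side of (1) equals $a-1<0$ for distinct vertices and is positive for equal ones. ∎

**Proof of Example 2.** For $p\ge4$,
$$F_{p,3}(3/8)\ge F_{4,3}(3/8)=\frac{225}{512}+\frac{135}{2048}=\frac{1035}{2048}.$$
Apply the lower bound in Theorem 3, together with Theorem 2. ∎

**Proof of Example 3.** The error $\widehat\theta_T-\theta^\star$ is $1/n$ times the sum of all $nT$ noise variables. If exactly one of them is positive, this error is zero, while $\widehat\theta_1-\theta^\star\in\{-1,T-1\}$. That event has probability $(1-1/(nT))^{nT-1}>1/e$. ∎

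## A.2 Proof of Lemmas

The first lemma records two standard reductions. Part 1 follows Bellec and Fritz (2024), who credit Lacker and Sawin. Part 2 is the argument of Motzkin and Straus (1965).

**Lemma A1.**

1. *The supremum defining $\Pi_p(T)$ may be restricted to finitely supported laws.*
2. *Let $(f_{ij})$ be a finite symmetric matrix with zero diagonal, and let $\ell$ be linear. Then $\sum_{i,j}f_{ij}w_iw_j+\ell(w)$ has a maximizer over probability vectors $w$ such that $f_{ij}\ne0$ for all distinct $i,j$ in its support.*

**Proof.** Let $\mu_m$ be the empirical law of $m$ draws from $\mu$. Among $T$ uniform indices in $\{1,\dots,m\}$, a repetition has probability at most $T^2/m$. Hence $\mathbb EQ_T(\mu_m)\ge Q_T(\mu)-T^2/m$, which proves part 1.

For part 2, take a maximizer with smallest support. If $f_{ij}=0$ for two of its support points, the objective is affine under transfer of mass between them. One of the two can then be removed without loss, a contradiction. ∎

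In the next two lemmas, $T\to\infty$ along a sequence. The dimension, the weights and the law may all depend on $T$, and implied constants do not. The first proof adapts the Fourier method of Esseen (1968), with a Gaussian frequency so that the dimension plays no role.

**Lemma A2.** *Suppose that $0<a_t\le1$, $\sum_{t=1}^Na_t^2\to\infty$ and $Q\ge\eta>0$. After rescaling $X\sim\mu$, there is a unit vector $u$ such that*
$$\sum_{t=1}^N\mathbb E\min\{a_t^2\|X+u\|^2,1\}=O(1). \tag{2}$$
*Moreover, $\|X+u\|\to0$ in probability, and $S=\sum_{t=1}^Na_tX_t$ satisfies $\mathbb P(\|S\|\le3)\ge Q-o(1)$.*

**Proof.** Since $\mathbb P(X\ne0)\ge\eta$, we can rescale so that
$$\mathbb P(\|X\|>1)\le\eta/2\le\mathbb P(\|X\|\ge1).$$
Success implies $\|S\|<2\|X_0\|$, so $\mathbb P(\|S\|\le2)\ge\eta/2$.

Let $S'$ and $X'$ be independent copies of $S$ and $X$, put $\Delta=X-X'$, and let $G$ be an independent standard Gaussian vector. Each $\mathbb E_\Delta\cos(a_t\langle G,\Delta\rangle)$ lies in $[0,1]$. Therefore
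$$\frac{\eta^2e^{-8}}4\le\mathbb Ee^{-\|S-S'\|^2/2}=\mathbb E_G\prod_t\mathbb E_\Delta\cos(a_t\langle G,\Delta\rangle)\le\mathbb E_Ge^{-\Lambda(G)},$$
where $\Lambda(G)=\sum_t\mathbb E_\Delta[1-\cos(a_t\langle G,\Delta\rangle)]$.

If $Z$ is centered normal with standard deviation $\sigma>0$, its density modulo $2\pi$ is at most $1/(\sigma\sqrt{2\pi})+1/(2\pi)$. Also $1-\cos z\ge2z^2/\pi^2$ on $[-\pi,\pi]$. Hence, for $\kappa>0$,
$$\mathbb P\big(1-\cos Z<\kappa\min\{\sigma^2,1\}\big)\le3\sqrt\kappa .$$
Give the pair $(t,\Delta)$ weight $\min\{a_t^2\|\Delta\|^2,1\}$, so that the total weight is $V=\sum_t\mathbb E\min\{a_t^2\|\Delta\|^2,1\}$. Call a pair bad if $1-\cos(a_t\langle G,\Delta\rangle)$ is less than $\kappa$ times its weight.

By Markov's inequality, with probability at least $1-6\sqrt\kappa$ over $G$, the bad pairs have total weight at most $V/2$. In that case $\Lambda(G)\ge\kappa V/2$. Thus
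$$\eta^2e^{-8}/4\le6\sqrt\kappa+e^{-\kappa V/2}.$$
Choosing $\kappa$ small in terms of $\eta$ gives $V=O(1)$.

By Fubini's theorem, some value $v$ of $X'$ satisfies $\sum_t\mathbb E\min\{a_t^2\|X-v\|^2,1\}\le V$. Since $a_t\le1$ and $\sum a_t^2\to\infty$, it follows that $\|X-v\|\to0$ in probability. Our normalization then forces $\|v\|\to1$. Rescaling by $1/\|v\|$ gives (2) with $u=-v/\|v\|$. Finally,
$$\mathbb P(\|S\|\le3)\ge Q-\mathbb P(\|X_0\|>3/2)=Q-o(1).\qquad∎$$

The next lemma shows that a nearly optimal walk succeeds by making exactly one jump. It uses a chain argument in the style of Erdős (1945) and Fox, Kwan and Sauermann (2021).

**Lemma A3.** *Consider a constant schedule with $1\le c=o(T)$, and suppose that $\liminf Q\ge1/e$. Normalize as in Lemma A2, and set*
$$R=3\sqrt c,\qquad J=\{x:\langle x,u\rangle>2R\},\qquad q=\mu(J).$$
*Let $A_i\sim\mu(\cdot\mid J)$ and $B_i\sim\mu(\cdot\mid J^c)$ be independent. Along a subsequence,*
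$$Q\to1/e,\qquad Nq\to1,\qquad\mathbb P(\|A_1+B_2+\dots+B_N\|\le R)\to1. \tag{3}$$

**Proof.** By (2), $Nq=O(1)$. If $q=0$, give $A_i$ any law on $J$. Conditionally on exactly $k$ synthetic steps lying in $J$, the sum $Y$ has the law of
$$Y_k=A_1+\dots+A_k+B_{k+1}+\dots+B_N.$$
Pass to a subsequence along which $Nq\to\lambda$ and $\mathbb P(\|Y_k\|\le R)\to\pi_k$ for every $k$. By Lemma A2 and the Poisson limit of the binomial law,
$$\frac1e\le\liminf Q\le\limsup Q\le\sum_{k\ge0}\pi_k\frac{e^{-\lambda}\lambda^k}{k!}. \tag{4}$$

Put $\xi=\langle B_1,u\rangle+1$. Since $\xi\le7\sqrt c$, we have $\xi_+^2\le49c\min\{a^2\xi^2,1\}$. By (2), $\mathbb E\xi_+^2=O(c/N)\to0$. Thus $\langle Y_0,u\rangle\le-N/2<-R$ with probability tending to one, and $\pi_0=0$.

For fixed $k$, with probability tending to one we have $\langle B_i,u\rangle<0$ for all $i\le k$. Then $\langle Y_i-Y_{i-1},u\rangle>2R$ for these $i$, so at most one of $Y_0,\dots,Y_k$ has norm at most $R$. Hence $\sum_k\pi_k\le1$.

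For $k\ge1$, we have $e^{-\lambda}\lambda^k/k!\le1/e$, with equality only at $k=\lambda=1$. So (4) forces $\lambda=\pi_1=1$ and $Q\to1/e$. ∎

## A.3 Proof of Theorems

**Proof of Theorem 1.** *Part 1.* Put $U_t=\sqrt{n_t}(\widehat\theta_{t+1}-\widehat\theta_t)$. We show by induction that $(U_0,\dots,U_t)$ converges in law to $\mu^{\otimes(t+1)}$.

The induction hypothesis makes $\sqrt n(\widehat\theta_t-\theta^\star)$ tight. Assumption 1 holds along every bounded sequence of local parameters, and hence uniformly on bounded sets of them. So the conditional characteristic function of $U_t$ given the past converges in probability to that of $\mu$. This completes the induction.

Now $\sqrt{n/n_t}\to a_t$. The boundary of the success event is $\mu^{\otimes T}$-null, since it lies in the zero set of a nonzero polynomial. Therefore $P(T)\to Q_T(\mu)$.

*Part 2.* By equivariance, the increments $\widehat\theta_{t+1}-\widehat\theta_t$ are exactly i.i.d.

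*Part 3.* By Lemma A1, there is a finitely supported $\nu$ with $Q_T(\nu)>\Pi_p(T)-\varepsilon$. Mixing in one distant atom of arbitrarily small mass makes its mean zero and preserves this inequality.

For data $x_1,\dots,x_m$ with $m\ge2$, choose a measurable $\psi$ such that $\psi(x_1-x_2)\sim\nu$, and set
$$\mathcal M(x_1,\dots,x_m)=\bar x+\frac L{\sqrt m}\,\psi(x_1-x_2).$$
This estimator is unbiased and equivariant. Since $x_1-x_2$ is independent of $\bar x$, its normalized error has a law $\mu_L$ that does not depend on $m$ or $\theta$. This is the law of a standard Gaussian vector plus $L$ times an independent draw from $\nu$, so it is sub-Gaussian and has a density.

After division by $L$, this law tends to $\nu$. The success event is open and scale invariant, so $\liminf_{L\to\infty}Q_T(\mu_L)\ge Q_T(\nu)$. ∎

**Proof of Theorem 2.** Put $k=\min\{p+1,\lceil2\sqrt c\,\rceil\}\ge2$. Distinct unit vertices of a centered regular simplex with $k$ vertices have inner product $-1/(k-1)$. They improve each other because $k-1<2\sqrt c$. The uniform law on them gives $Q=1-1/k$.

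For the upper bound, fix finitely many points $x_i$ and let
$$f_{ij}=\tfrac12\big(\mathbf 1\{x_i\text{ improves }x_j\}+\mathbf 1\{x_j\text{ improves }x_i\}\big).$$
Then $Q=\sum_{i,j}f_{ij}w_iw_j$. Choose optimal weights as in Lemma A1 and discard the points of zero weight. The remaining points have pairwise negative inner products, so
$$Q\le1-\sum_iw_i^2\le1-\frac1{p+1}.$$
Optimality also gives
$$\sum_jw_j(1-f_{ij})=1-Q\quad\text{for every }i. \tag{5}$$

Let $H$ be the graph of pairs with $f_{ij}=1/2$. We use a switching argument of the kind introduced by Lovász (1966). Among the vertex sets $I$ maximizing $|I|-\frac12|E(H[I])|$, take a smallest one.

Every vertex of $I$ has at most one neighbor in $I$, since otherwise it could be removed. Every other vertex has at least two neighbors in $I$, since otherwise adding it would increase the objective. Hence $\sum_{i\in I}(1-f_{ij})\ge1$ for every $j$. Summing (5) over $I$ gives $Q\le1-1/m$, where $m=|I|$.

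It remains to show that $m\le\lceil2\sqrt c\,\rceil$, and we may assume $m\ge3$. Put $r_i=\|x_i\|^2$. For distinct $i,j\in I$ we have $2\langle x_i,x_j\rangle<-a\,r_{ij}$, where $r_{ij}=\min\{r_i,r_j\}$ on edges of $H$ and $r_{ij}=\max\{r_i,r_j\}$ otherwise. With all sums taken within $I$,
$$\sum_{i<j}r_{ij}=\frac{m-1}2\sum_ir_i+\frac12\Big(\sum_{ij\notin H}|r_i-r_j|-\sum_{ij\in H}|r_i-r_j|\Big).$$
The last bracket is nonnegative. Indeed, a threshold with $l$ of the $r_i$ above it separates $l(m-l)$ pairs. Since $H[I]$ is a matching, at most $\min\{l,m-l\}\le l(m-l)/2$ of these are edges. Integrating over the threshold proves the claim.

Therefore
$$0\le\Big\|\sum_{i\in I}x_i\Big\|^2<\Big(1-\frac{a(m-1)}2\Big)\sum_{i\in I}r_i.$$
This gives $m-1<2\sqrt c$, as required. ∎

**Proof of Theorem 3.** Write $F=F_{p,T}$, so that
$$F(q)=q(1-q)^N+Nq(1-q)^{N-1}(1-q+\omega q). \tag{6}$$

**Lower bound.** Since $a\le1$, it suffices to check (1) with $a=1$. Fix a unit vector $u$. Let $X=-u$ with probability $1-q$. With probability $q$, let $X$ be a *jump* $(N-1)u+w$, with $w$ chosen as follows.

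If $p=1$, take $w=u/2$. If $p\ge2$, let $v_1,\dots,v_p$ be the unit vertices of a centered regular simplex in $u^\perp$, and take
$$w=\varepsilon^iv_j+\varepsilon^{2i}u,\qquad(i,j)\text{ uniform on }\{1,\dots,L\}\times\{1,\dots,p\},$$
where $0<\varepsilon<1$. In both cases $\|w-u\|<1$, and every jump has norm greater than one.

If exactly one of $X_0,\dots,X_N$ is a jump, their sum is $w-u$ and the run succeeds. This has probability $Tq(1-q)^{T-1}$.

Now let $p\ge2$, and suppose that $X_0$ and exactly one synthetic step are jumps. Let their labels be $(i',j')$ and $(i,j)$ respectively. Then $Y=\varepsilon^iv_j+\varepsilon^{2i}u$. If $i'<i$ and $j'\ne j$,
$$2\langle X_0,Y\rangle+\|Y\|^2\le-\frac{2\varepsilon^{i+i'}}{p-1}+(2N+2)\varepsilon^{2i}<0$$
for small $\varepsilon$. These conditions on the labels have probability $(1-1/L)\omega$. Letting $L\to\infty$ gives $\Pi_p(T)\ge F(q)$.

**Upper bound.** Fix $c$ and suppose that no $T_0(c)$ exists. Then, along a sequence $T\to\infty$, there are dimensions $p$ and finitely supported laws $\mu$ with
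$$Q>\max F\ge(1-1/T)^{T-1}>1/e. \tag{7}$$
We may assume that the weights of $\mu$ are optimal for its support. We first locate this support, and then count the successful runs exactly.

*Step 1: Locating the jumps.* Apply Lemmas A2 and A3, keep their notation, and pass to the subsequence in (3). Since $c$ is fixed, (2) gives
$$\mathbb P(\|X+u\|>\delta)=O(1/T)\quad\text{for each fixed }\delta>0. \tag{8}$$
By (3) and independence, we can fix a value $-b$ of $B_2+\dots+B_N$ for which the first of the following limits holds. The second then follows from (3):
$$\mathbb P(\|A_1-b\|\le R)\to1,\qquad\mathbb P(\|B_2+\dots+B_N+b\|\le2R)\to1. \tag{9}$$
By (8), the event that all of $B_2,\dots,B_N$ lie within $\delta$ of $-u$ has probability bounded away from zero. It therefore meets the second event in (9). As $\delta$ is arbitrary, $\|b-Nu\|=o(T)$.

*Step 2: Locating the whole support.* The probability $Q$ is a homogeneous polynomial of degree $T$ in the weights. By optimality, every support point $z$ satisfies
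$$\mathbb P(\text{success}\mid X_0=z)+N\,\mathbb P(\text{success}\mid X_1=z)=TQ.$$
Since $\mathbb P(\|X_0\|>3/2)\to0$, it follows that, uniformly in $z$,
$$\mathbb P(\|z+X_2+\dots+X_N\|\le R)\ge1/e-o(1). \tag{10}$$

On the other hand, (3) and (9) show that with probability $2/e-o(1)$ one of the following occurs:

- none of $X_2,\dots,X_N$ lies in $J$, and their sum is within $2R$ of $-b$;
- exactly one lies in $J$, and their sum has norm at most $R+2$.

Since $3/e>1$, this event meets the event in (10). With $D=3R$, every support point therefore satisfies
$$\|z-b\|\le D\qquad\text{or}\qquad\|z\|\le D.$$

From now on, call points of the first kind *jumps* and points of the second kind *ordinary*. Redefine $q$ as the mass of the jumps, and let $A_i\sim\rho$ and $B_i\sim\nu$ have the conditional laws of jumps and ordinary points. By (9), this reclassifies mass $o(1/T)$, so (3) still holds. Also replace $u$ by $b/\|b\|$, which preserves (8).

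*Step 3: Bounding the remaining ways to succeed.* Let $Z_\pm$ be the sets of ordinary points with $\pm(\langle x,u\rangle+1)>1/4$. Put $\zeta=\max\{\nu(Z_+),\nu(Z_-)\}$, which tends to zero, and $\gamma=1/(8D)$. Let $\mathcal E$ be the event that at least $\gamma N$ synthetic steps lie in $Z_+\cup Z_-$. Then
$$\mathbb P(\mathcal E)\le2^N(2\zeta)^{\gamma N}. \tag{11}$$

Let $K$ be the number of synthetic jumps. Outside $\mathcal E$ and for large $T$, we have
$$K=0\ \Longrightarrow\ \langle Y,u\rangle\le-\tfrac34(1-\gamma)N+\tfrac N8\le-\tfrac N2,$$
$$K\ge2\ \Longrightarrow\ \langle Y,u\rangle\ge\tfrac{15}{16}KN-\tfrac54N-\tfrac N8\ge\tfrac{KN}4.$$
In neither case can $Y$ improve an ordinary point, since that requires $\|Y\|<R':=2\sqrt c\,D$. When $K\ge2$, it cannot improve a jump $z$ either, because $\|Y\|\le(2+D)KN$ and so
$$\langle z,Y\rangle\ge\|b\|KN/4-D(2+D)KN>0.$$

Let $W=A_1+B_2+\dots+B_N$. Let $h(w)$ and $j(w)$ be the $\nu$-mass and the $\rho$-mass of the points that $w$ improves. We have shown that
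$$Q\le q(1-q)^N+Nq(1-q)^{N-1}\,\mathbb E\big[(1-q)h(W)+q\,j(W)\big]+\mathbb P(\mathcal E). \tag{12}$$

An exact bound requires us to absorb the last term. Fix an integer $k>4(R+R'+1)$ and write $W=W_0+B_2+\dots+B_{k+1}$. By (3) and (8),
$$\mathbb P\big(|\langle W_0,u\rangle-k|\le R+1\big)\ge\tfrac12.$$
If, in addition, $B_2,\dots,B_{k+1}$ all lie in $Z_+$ or all lie in $Z_-$, then $|\langle W,u\rangle|>R'$ and so $h(W)=0$. By independence, $\mathbb P(h(W)=0)\ge\zeta^k/2$.

Since $\zeta\to0$ and $Nq\to1$, comparison with (11) gives, for large $T$,
$$\mathbb P(\mathcal E)\le\tfrac12Nq(1-q)^{N-1}\,\mathbb P(h(W)=0). \tag{13}$$

*Step 4: A Turán bound for runs with two jumps.* Let $W'$ be an independent copy of $W$. Given $W$, the probability that it improves all $N$ summands of $W'$ is $j(W)h(W)^{N-1}$. On that event, summing (1) gives
$$2\langle W,W'\rangle<-aN\|W\|^2.$$
Once $aN\ge2$, this implies both $\langle W,W'\rangle<0$ and $\|W'\|>\|W\|$. By symmetry,
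$$\mathbb E\big[j(W)h(W)^{N-1}\big]\le\tfrac12\mathbb P(\langle W,W'\rangle<0). \tag{14}$$

Put $g=1-h$. We claim that
$$\mathbb P(\langle W,W'\rangle<0)-\frac2p\,\mathbb Eg(W)\le1-\frac1p. \tag{15}$$
Keep the function $g$ fixed and maximize the left side over all laws on the finite support of $W$. By Lemma A1, we may assume that the support points have pairwise negative inner products. If there are at most $p$ of them, (15) is immediate.

Otherwise there are exactly $p+1$. No vector has negative inner product with all of them, so no point is improved by all of them. Their $g$-values therefore sum to at least one. If $s$ is the smallest weight, then $\mathbb Eg(W)\ge s$, and
$$\mathbb P(\langle W,W'\rangle<0)\le1-\frac{(1-s)^2}p\le1-\frac1p+\frac{2s}p.$$
This proves (15).

Since $j\le jh^{N-1}+1-h^{N-1}$, inequalities (14) and (15) give
$$\mathbb Ej(W)\le\omega+\mathbb E\big[g(W)/p+1-(1-g(W))^{N-1}\big].$$
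Combining this with (6), (12) and (13), we obtain
$$Q\le F(q)+Nq(1-q)^{N-1}\,\mathbb E\Psi(g(W)), \tag{16}$$
where
$$\Psi(x)=q\big(1-(1-x)^{N-1}\big)+\frac{qx}p-(1-q)x+\tfrac12\mathbf 1\{x=1\}.$$

*Step 5: Removing the error term.* For large $T$ we have $\Psi(1)<0$. Put $M=N-1$ and $d=q(N+1/p)-1$, so that $d\to0$. For $0\le x<1$,
$$\Psi(x)=dx-q\big[(1-x)^M-1+Mx\big].$$
With $y=Mx$, the bracket is at least $\min\{y,y^2\}/6$. For $y\le1$ this follows from the lower bound $\binom M2x^2-\binom M3x^3$, and for $y\ge1$ it follows by convexity. Eventually $qM\ge1/2$ and $d\le1/12$, so
$$\Psi(x)\le\frac1M\Big(dy-\frac{\min\{y,y^2\}}{12}\Big)\le\frac{3d_+^2}M.$$
By (16), $Q\le F(q)+3d_+^2/M$. If $d\le0$, this contradicts (7).

If $d>0$, put $q_0=1/(N+1/p)$, so that $q-q_0=dq_0$. Using $Tq_0-1=2\omega q_0$, we compute
$$F'(q_0)=\omega q_0(1-q_0)^{N-2}\big[N(2-Tq_0)-2T(1-q_0)\big]\le0.$$
Since $Tq_0\to1$ and $Tq\to1$, we have $F''=-(1+o(1))T^2/e$ throughout $[q_0,q]$. Hence $F(q)\le F(q_0)-d^2/10$ for large $T$, and
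$$Q\le F(q_0)-\frac{d^2}{10}+\frac{3d^2}M\le F(q_0).$$
This again contradicts (7), so the upper bound holds.

**Expansion.** Put $q=\lambda/T$. The second term of $F$ is uniformly $O(1/T)$. Near $\lambda=1$, it equals $\omega\lambda^2e^{-\lambda}/T+O(T^{-2})$. The first term has a nondegenerate maximum at $\lambda=1$, with value $e^{-1}(1+1/(2T))+O(T^{-2})$. Therefore
$$\max F=e^{-1}\Big(1+\frac{1/2+\omega}T\Big)+O(T^{-2}).\qquad∎$$

**Proof of Theorem 4.** *Part 1.* Theorem 3 gives $\Pi_p(T)>1/e$ for all $c\ge1$ and $T\ge3$. If $c=o(T)$, Lemma A3 rules out any sequence of dimensions and laws with $Q\ge1/e+\varepsilon$. This proves the first limit.

If $c/T\to\infty$, put $\sigma=\sqrt{N/c}+1/\sqrt N$, which tends to zero. On a line in $\mathbb R^p$, take
$$X=\begin{cases}-1&\text{with probability }1-\sigma,\\-1+(1+\sqrt c/N)/\sigma&\text{with probability }\sigma.\end{cases}$$
Then $aY$ has mean one and variance at most $\sigma$. The run succeeds if $X_0=-1$ and $|aY-1|<1$. By Chebyshev's inequality, $Q\ge(1-\sigma)^2\to1$.

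*Part 2.* Here $a_t=t^{-\alpha/2}$ and $\sum a_t^2\to\infty$. Suppose that $Q\ge\eta>0$ along a sequence, and apply Lemma A2. Put $\xi_t=\langle X_t,u\rangle+1$ and $s=\sum_{t=1}^Na_t$. Then
$$\mathcal G=\Big\{\Big|\sum_{t=1}^Na_t\xi_t-s\Big|\le3\Big\}$$
has probability at least $\eta-o(1)$. We show that in fact $\mathbb P(\mathcal G)\to0$.

Call $t$ *large* if $|\xi_t|>1/a_N$. By (2), each index is large with probability $O(1/N)$, and
$$\mathbb E\big[\xi_1^2;\,|\xi_1|\le1/a_N\big]=O\big(1/(Na_N^2)\big)=O(1).$$
Since $\xi_1\to0$ in probability, uniform integrability gives $\mathbb E[|\xi_1|;\,|\xi_1|\le1/a_N]\to0$. The indices that are not large thus contribute $o(s)$ in probability to $\sum a_t\xi_t$.

Fix $\kappa>0$. If $\max_t\xi_t<\kappa N$, the large indices contribute at most $\kappa N\sum_{t\text{ large}}a_t$, whose mean is $O(\kappa s)$. As $s\to\infty$, Markov's inequality gives
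$$\mathbb P\big(\mathcal G,\ \max_t\xi_t<\kappa N\big)\le O(\kappa)+o(1). \tag{17}$$

For the remaining case, let $\tau$ be the position of the maximum, with ties broken uniformly. Let $\tau_1,\tau_2$ be independent uniform indices. For $i=1,2$, form a new sequence by exchanging the entries at positions $\tau$ and $\tau_i$.

By exchangeability, each new sequence has the law of the original one. The two are also conditionally i.i.d. given $(\xi,\tau)$. By Jensen's inequality, $\mathbb P(\mathcal G,\ \xi_\tau\ge\kappa N)^2$ is at most the probability that $\xi_\tau\ge\kappa N$ and both new sequences satisfy $\mathcal G$.

Since $\xi_{\tau_i}\to0$ in probability, the weighted sums of the two sequences differ by $(a_{\tau_1}-a_{\tau_2})\xi_\tau+o_{\mathbb P}(1)$. When $\xi_\tau\ge\kappa N$, the mean value theorem gives
$$|a_{\tau_1}-a_{\tau_2}|\,\xi_\tau\ge\frac{\alpha\kappa}2\,a_N|\tau_1-\tau_2|.$$
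The right side tends to infinity in probability because $Na_N\to\infty$. Two sums that both satisfy $\mathcal G$ differ by at most 6, so $\mathbb P(\mathcal G,\ \xi_\tau\ge\kappa N)\to0$.

Combining this with (17) and letting $\kappa\to0$ gives $\mathbb P(\mathcal G)\to0$, a contradiction. ∎

## A.4 Proof of Corollaries

**Proof of Corollary 1.** Take $p=c=1$ in Theorem 3. Then $F_{1,T}(q)=Tq(1-q)^{T-1}$, which is maximized at $q=1/T$. The bound is attained by the law with mass $1-1/T$ at $-1$ and mass $1/T$ at $T-1$. The last assertion follows from part 2 of Theorem 1. ∎
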